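# Label Costs for Cuts and Matchings: Optimal Hardness and a Square-Root Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Label costs are submodular costs in which edges share labels and each label is paid for once. Online algorithms for these costs inherit the offline approximation factor, which is logarithmic for spanning trees and has remained open for other basic structures. We determine its dependence on the label set $\mathcal L$ for cuts, paths and perfect matchings. For every $\varepsilon>0$, it is NP-hard to distinguish whether $|\mathcal L|^{\varepsilon}$ labels suffice to cut $s$ from $t$ or every cut needs a $(1-\varepsilon)$ fraction of all labels, even in undirected series-parallel graphs. The same gap holds for paths, bipartite perfect matchings and satisfying assignments of monotone formulas. The reduction is deterministic and does not use the PCP theorem. We also give an $O(\sqrt n\log^2 n)$-approximation for label cost perfect matching in bipartite graphs with $n$ vertices.

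## 1. Introduction

In an online combinatorial problem, a player repeatedly chooses a structure in a fixed graph before learning its cost. Jegelka & Bilmes (2011) extended this setting from linear to submodular costs. General submodular costs force polynomial approximation factors, so they singled out a class that promises better ones. Each edge $e$ has a label $\pi(e)\in\mathcal L$, each label has a price $c(\ell)\ge0$, and the offline problem is

$$\min\ f(S)=\sum_{\ell\in\pi(S)}c(\ell)\quad\text{subject to } S\in\mathcal S. \tag{1}$$

Their Algorithm 3 converts any offline approximation for (1) into an online algorithm with the same factor. For spanning trees this factor is logarithmic. We ask what it can be for the following structures.

**Cuts.** A minimum label $(s,t)$-cut is a cheapest collection of shared resources whose failure separates $s$ from $t$. The factor used by Jegelka & Bilmes is $O(\sqrt m)$ for $m$ edges. The known lower bounds are smaller than every power of $m$.

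**Paths and matchings.** Undirected paths admit a factor $O(\sqrt n)$. For perfect matchings, Jegelka & Bilmes list the factor $|\mathcal L|$. That factor is available for all three structures: buy labels in order of increasing price until their edges contain a solution. No label bought costs more than the optimum.

**Monotone formulas.** A series-parallel graph describes a formula of ANDs and ORs over the labels. Problem (1) then becomes the minimum monotone satisfying assignment problem for formulas (Goldwasser & Motwani, 1997; Alekhnovich et al., 2001).

### 1.1. Online setting and regret

The graph and its labels are fixed, and the prices change. In round $t$ the player chooses $S_t\in\mathcal S$ and then sees the cost $f_t$. The $\alpha$-regret is

$$R_\alpha(T)=\frac1T\Big(\sum_{t=1}^Tf_t(S_t)-\alpha\min_{S\in\mathcal S}\sum_{t=1}^Tf_t(S)\Big).$$

Call $\alpha$ *attainable* if a polynomial-time player has $\mathbb E[R_\alpha(T)]\le \mathrm{poly}(m)\,T^{-\gamma}$ for some constant $\gamma>0$ and all prices in $[0,1]$.

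### 1.2. Contributions and Roadmap

Our main result shows that the exponent in the elementary factor $|\mathcal L|$ cannot be improved.

**Theorem 1.** *Fix $0<\varepsilon<1/2$. It is NP-hard to distinguish instances in which some solution uses at most $|\mathcal L|^{\varepsilon}$ labels from instances in which every solution uses at least $(1-\varepsilon)|\mathcal L|$ labels. This holds for*

1. *satisfying a monotone formula with variable set $\mathcal L$;*
2. *$(s,t)$-cuts and $(s,t)$-paths in simple series-parallel graphs, directed or undirected;*
3. *perfect matchings in simple bipartite graphs.*

**Corollary 1.** *There is a constant $\delta>0$ such that, for label cost cuts, paths and perfect matchings, approximation within $m^\delta$ is NP-hard. So is approximation within $|\mathcal L|^{1-\varepsilon}$ for every $\varepsilon>0$. Neither factor is attainable online unless $\mathrm{NP}=\mathrm{RP}$.*

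Measured by the number of vertices, labels do help for matchings. General submodular costs force a factor nearly linear in $n$ (Goel et al., 2009), whereas label costs do not.

**Theorem 2.** *Label cost perfect matching in bipartite multigraphs has a randomized polynomial-time algorithm with expected approximation factor $O(\sqrt n\log^2n)$. The same holds for directed label cost paths, and both factors are attainable online.*

*Table 1. Approximation factors for label costs. All three problems also admit the factor $|\mathcal L|$.*

| | $(s,t)$-cut | $(s,t)$-path | bipartite perfect matching |
|---|---|---|---|
| earlier hardness | subpolynomial | subpolynomial | subpolynomial |
| hardness (§2.1–2.4) | $\lvert\mathcal L\rvert^{1-\varepsilon}$, $m^\delta$ | $\lvert\mathcal L\rvert^{1-\varepsilon}$, $m^\delta$ | $\lvert\mathcal L\rvert^{1-\varepsilon}$, $m^\delta$ |
| earlier algorithm | $O(\sqrt m)$ | $O(\sqrt n)$, undirected | $O(n)$ |
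| algorithm (§2.5) | – | $\tilde O(\sqrt n)$, directed | $\tilde O(\sqrt n)$ |

### 1.3. Related work

Hassin et al. (2007) gave the algorithm for undirected label paths, and Zhang et al. (2011) gave the one for label cuts. The latter paper also proves hardness of the form $2^{\log^{1-o(1)}m}$; see also Coudert et al. (2007). Zhang & Tang (2019) proved polynomial integrality gaps for two linear programs. Monnot (2005) studied labeled perfect matchings. We know of no earlier $o(n)$ factor for general bipartite graphs.

For monotone satisfying assignments, Dinur & Safra (2004) obtained almost polynomial hardness from PCPs; see also Dinur et al. (2015). Polynomial hardness would follow from the sliding scale conjecture. For circuits, Charikar et al. (2016) obtained the factor $|\mathcal L|^{1/2-\varepsilon}$ under an average-case conjecture. Chlamtáč et al. (2023) give algorithms and integrality gaps for bounded depth. Marx (2013) used hashing to create gaps without PCPs in the parameterized setting, which is also studied by Guruswami et al. (2026).

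Our reduction uses several established ideas: the view of formulas as games (Karchmer & Wigderson, 1990), binary search with backtracking (Feige et al., 1994), weighted majority (Littlestone & Warmuth, 1994), and gap amplification by dispersers (Umans, 1999). Its new part is the combination of Lemmas 5 and 7, which searches a long chain with logarithmic total communication. The proof of Theorem 2 adapts sparsification by expander decomposition (Spielman & Teng, 2011) and degree repair (Cohen et al., 2017) to sampling whole labels.

### 1.4. Preliminaries and notation

Logarithms are binary. In §2.1–2.3, $a$ is a fixed positive integer, $N$ is a sufficiently large power of two, and $K=N^a$. Constants in $O(\cdot)$ may depend on $a$.

We describe formulas by games between a *prover* (she) and a *challenger* (he), who both know a label set $L$. A play ends either with a fixed winner or with a set of labels. In the second case the prover wins if that set is contained in $L$. Reading her moves as ORs and his as ANDs gives a monotone formula, which $L$ satisfies exactly when she has a winning strategy.

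Each game has a *budget* of $O(\log N)$ bits for all moves together. The prover wins if the budget is exceeded or the challenger breaks the rules. All our rules are computable in polynomial time, so the formulas can be constructed in polynomial time.

We need three tools. The first two are derived from published results in the supplement.

**Lemma 1.** *Let $h\ge2$ be a power of two and let $r,\mu\le h$. There are linear maps $g_y:\mathbb F_2^r\to\mathbb F_2^{4\mu\log h}$, indexed by $h^4$ seeds $y$ and computable in time $\mathrm{poly}(h)$, with these properties.*

1. *If $u\ne0$, then $g_y(u)=0$ for at most $h^3$ seeds.*
2. *Let $Q$ be a set of fewer than $h^\mu$ pairs. Call $u$ popular for $Q$ if $(y,g_y(u))\in Q$ for more than $h^3$ seeds. Then at most $|Q|$ vectors are popular.*

**Lemma 2.** *For $b\le B$ there is an explicit family $\mathcal H(b,B)$ of sequences of $B$ linear forms on $\mathbb F_2^W$. A member is named by $O(b+\log(BW))$ bits. Given any $b$ distinct indices and a nonzero vector for each, at most a $2^{1-b}$ fraction of the members have all $b$ indexed forms vanish on their respective vectors.*

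**Lemma 3** (Guruswami et al., 2009). *Fix $\varepsilon>0$. For every even $k\le r$ there is an explicit map $\mathrm{Ext}:\{0,1\}^r\times\{0,1\}^{O(\log r)}\to\{0,1\}^{k/2}$ with the following property. If $u$ is uniform on a set of $2^k$ strings and $y$ is independent and uniform, then $\mathrm{Ext}(u,y)$ is within total variation distance $\varepsilon$ of uniform.*

## 2. Strategies

Theorem 1 follows from the next statement, in which the exponent 22 is independent of $a$.

**Theorem 3.** *For every $a$, a 3SAT instance $\psi$ with $N$ clauses can be transformed in polynomial time into a monotone formula such that:*

- *if $\psi$ is satisfiable, some set of at most $N^{22}$ labels satisfies the formula;*
- *otherwise, no set of at most $N^a$ labels satisfies it.*

We encode an assignment as a chain of partial sums and let labels record hashes of these sums. The challenger uses many seeds at once, but each label depends on few of his choices. An honest label set is therefore small, while a cheating set cannot prepare for every combination of seeds.

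The challenger must then find a broken link in the chain. Ordinary binary search takes $\Theta(\log^2N)$ bits and gives a formula of superpolynomial size. We remove the extra logarithm in two steps. Section 2.2 handles chains of length $O(\log N)$, and §2.3 reduces the long chain to such a short one.

### 2.1. Chains and search

A *chain* $G$ has positions $0,\dots,2^d$, where $d\ge1$. A *value* is an element of $(\mathbb F_2^w)^\kappa$, whose $\kappa$ components are called *tracks*. For $1\le i\le 2^d$ and values $s,s'$, the *link* $G_i(s,s')$ is either false or a set of labels. It *holds* if it is a subset of $L$. We say that $L$ *solves* $G$ if there are values $s_0,\dots,s_{2^d}$ for which every $G_i(s_{i-1},s_i)$ holds.

Suppose that $L$ does not solve $G$. A value $s$ is *reachable* at $i$ if some sequence $s_0,\dots,s_i=s$ makes the first $i$ links hold. Values at the endpoints of an interval *split* it if the left value is reachable and the right one is not. Any values split $[0,2^d]$.

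The *search* walks on the tree of dyadic intervals, starting from $[0,2^d]$. Let $P(I)$ consist of the endpoints of $I$ and, if $I$ has length greater than one, its midpoint. A *guess* assigns values to $P(I)$. It is *legal* unless $I$ has length one and the corresponding link fails.

In each round the search receives a legal guess for its current interval. If the guess does not split $I$, the search moves to the parent of $I$. Otherwise it moves to the half of $I$ that the guess splits. This is well defined, because a legal guess cannot split an interval of length one.

**Lemma 4.** *Among any first $3d$ rounds of the search there are $d$ disjoint pairs of rounds such that the two guesses of each pair differ at a common position.*

*Proof.* The depth never exceeds $d$, so at least $d$ moves go up. Pair each upward move out of an interval with the most recent downward move into it. These pairs are disjoint. The earlier guess splits the interval and the later one does not, so they differ at an endpoint. $\square$

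### 2.2. Short chains

Assume that $2^d=O(\log N)$, $w=O(\log N)$ and $\kappa=O(1)$, and that each link has $O(1)$ labels. Let $h=\Theta(\log N)$ be a power of two with $h\ge\max(w,2\log K)$. Let $\mu^*$ be the least power of two with $h^{\mu^*}>K$. Then $\mu^*\log h\le2\log K$.

For each *scale* $\mu\in\{1,2,4,\dots,\mu^*\}$, Lemma 1 provides maps $\gamma_{\mu,y}$ on $\mathbb F_2^w$. A *tag* of $u\in\mathbb F_2^w$ is a triple $(\mu,y,\gamma_{\mu,y}(u))$. We introduce new labels, called *words*, which are nonempty sequences of at most $3d$ tags.

The *short game* has the following rules. The challenger may repeatedly name a position and ask for one of three things about its value:

- the values of forms from a member of a family in Lemma 2 that he has named;
- a specified tag of one track;
- the entire value.

These questions are linear. The prover loses if her answers about a position have no common solution. The challenger can end the game in two ways:

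- **(E1)** He selects a link whose two values were revealed. She wins if it holds.
- **(E2)** He forms a word from tags that she gave for a single track. She wins if the word is in $L$.

**Lemma 5.** *With a sufficiently large budget of $O(\log N)$ bits, the short game has these properties.*

1. *Suppose that values $s_0,\dots,s_{2^d}$ make all links hold. Suppose also that, for each track $j$, $L$ contains all words made from tags of $s_0^j,\dots,s_{2^d}^j$. Then the prover wins. Each track requires $N^{o(1)}$ words.*
2. *If $|L|\le K$ and $L$ does not solve the chain, the challenger wins.*

*Proof.* For the first part the prover answers truthfully. The values on a track have $(\log N)^{O(1)}$ tags, and words have length $O(\log\log N)$. This gives $2^{O((\log\log N)^2)}$ words.

For the second part, let $\Phi(\tau)$ be the number of words in $L$ that begin with $\tau$. The challenger keeps a sequence of tags $\tau_j$ for each track, initially empty. Call $u$ *$\mu$-heavy* for track $j$ if

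$$\Phi\big(\tau_j\circ(\mu,y,\gamma_{\mu,y}(u))\big)>h^{-\mu}\,\Phi(\tau_j)\quad\text{for every seed }y, \tag{2}$$

where $\circ$ denotes appending. Different extensions of $\tau_j$ count disjoint sets of words. Hence fewer than $h^\mu$ tags of scale $\mu$ satisfy the inequality in (2). By Lemma 1, fewer than $h^\mu$ vectors are $\mu$-heavy. Let $A_\mu$ be the set of values all of whose tracks are $\mu$-heavy, so that $|A_\mu|<h^{\kappa\mu}$.

The challenger first names a member of $\mathcal H(Cd,3Cd)$ and divides it into $3d$ blocks of $C$ forms. We choose $C$ and the member below. He then runs the search for up to $3d$ rounds, obtaining guesses from Algorithm 1. A guess is *viable* if it is legal and agrees with all answers so far.

---

**Algorithm 1** Round $r$ of the short game, at interval $I$

Ask block $r$ at every position of $P(I)$. Then, for $\mu=1,2,4,\dots,\mu^*$:

1. Name $2\kappa\mu\log h+1$ forms that are jointly injective on $A_\mu$, and ask them at every position of $P(I)$.
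2. If no viable guess has all its values in $A_\mu$, go to the next scale. Otherwise let $\sigma$ be the unique such guess.
3. If $\mu=1$, return $\sigma$.
4. Take the first position, track $j$ and seed at which $\sigma$ violates (2) for scale $\mu/2$. Ask for that tag.
5. If the answer agrees with $\sigma$, append the tag to $\tau_j$ and return $\sigma$. Otherwise go to the next scale.

---

The forms in step 1 exist by Lemma 2 and a union bound over pairs in $A_\mu$. Whenever a scale is left without returning, no viable guess has all its values in the set for that scale. Thus the violation required in step 4 exists.

*How the challenger wins.* If an extended word has $\Phi(\tau_j)=0$, he wins by (E2). If no scale returns a guess, he asks for the entire values on $P(I)$. Inconsistent answers lose at once, and an illegal guess loses by (E1). Otherwise the revealed guess is viable, so one of its values lies outside $A_{\mu^*}$. He asks for a tag that violates (2) and appends it. The resulting word has $\Phi\le h^{-\mu^*}K<1$, and he wins by (E2).

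Call a round *completed* if he has not won by its end. We show that he can prevent the completion of $3d$ rounds.

*Progress pays for the scales.* Let $\mu_r$ be the scale that returns in a completed round $r$. If $\mu_r>1$, one of the numbers $\Phi(\tau_j)$ falls by a factor of at least $h^{\mu_r/2}$ and remains positive. Each starts at most at $K$. Therefore

$$\sum_r\mu_r\log h\le Z:=3d\log h+2\kappa\log K=O(\log N). \tag{3}$$

*Choice of the blocks.* The *record* of $3d$ completed rounds lists each $\mu_r$ and the ranks of the guessed values in $A_{\mu_r}$. Given $L$ and the chain, the record determines all guesses, words and intervals, by induction on $r$. This reconstruction does not use any of the forms. Writing the scales in unary, (3) shows that a record takes at most $4\kappa Z$ bits in a prefix-free encoding. So there are at most $2^{4\kappa Z}$ records over all possible plays.

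Fix a record and take the $d$ pairs of rounds from Lemma 4. In each pair, both guesses agree with the answers to the earlier round's block at the position where they differ. That block must vanish on their nonzero difference, which the record determines. By Lemma 2, the record can occur for at most a $2^{1-Cd}$ fraction of the members. Set $C=\lceil(4\kappa Z+2)/d\rceil$. Then some member excludes every record, and the challenger names it.

*Budget.* Naming this member and answering its blocks takes $O(\log N)$ bits. The other questions in a completed round take $O(\mu_r\log h)$ bits, including all names, because the scales double. Their total is $O(\log N)$ by (3). The last round and the ending take $O(\mu^*\log h+w+d\log\log N)=O(\log N)$ bits. $\square$

### 2.3. Long chains

We first express $\psi$ as a vector sum problem. Assume that no clause repeats a variable. Introduce a coordinate for each pair of consecutive occurrences of a variable. A satisfying assignment of clause $i$ defines a binary vector: a coordinate involving an occurrence in clause $i$ holds the value of that variable, and all other coordinates are zero. Let $V_i$ be the set of these at most seven vectors. Then

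$$\psi\text{ is satisfiable}\iff v_1+\dots+v_N=0\text{ for some }v_i\in V_i. \tag{4}$$

Pad the vectors to length $N^2$. Apply Lemma 1 with $h=r=N^2$ and $\mu=a$. This gives $N^8$ maps $g_y$ into $\mathbb F_2^w$, where $w=8a\log N$. Every pair $(y,z)$ with $z\in\mathbb F_2^w$ is a label.

For $0\le p\le N$, let $\iota_p(z)\in\mathbb F_2^{N^2}$ hold $z$ in the $p$-th block of $w$ coordinates and zero elsewhere. Let $V$ consist of all vectors $\iota_p(z)$ and all vectors in the sets $V_i$. Put $k=5a+1$.

**Lemma 6.** *Let $|L|\le K$, and let $X$ be the set of vectors that are popular for the pairs in $L$. Then $|X|\le K$, and there are seeds $y_1,\dots,y_k$ such that:*

1. *no nonzero $u\in X$ has $g_{y_j}(u)=0$ for all $j$;*
2. *if $u_0=0$, $u_i-u_{i-1}\in V$, and $(y_j,g_{y_j}(u_i))\in L$ for all $i\ge1$ and all $j$, then $u_i\in X$ for all $i\ge1$.*

*Proof.* Lemma 1 bounds $|X|$. Choose the seeds independently and uniformly. A fixed nonzero vector is mapped to zero by all of them with probability at most $N^{-2k}$. A fixed vector outside $X$ has all its $k$ pairs in $L$ with probability at most $N^{-2k}$.

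Exclude the first event for the nonzero vectors of $X$, and the second for the vectors of $((X\cup\{0\})+V)\setminus X$. This is possible because $K+(K+1)|V|<N^{2k}$. The second property now follows by induction on $i$. $\square$

Any seeds $y_1,\dots,y_k$ define a *long chain* $G$ with $k$ tracks and $d=\log N$. The link $G_i(s,s')$ is false unless

- some $v\in V_i$ satisfies $s'^j=s^j+g_{y_j}(v)$ for all $j$, and
- $s=0$ in case $i=1$, and $s'=0$ in case $i=N$.

When these conditions are met, the link is the set $\{(y_j,s'^j):1\le j\le k\}$.

Suppose the seeds are those of Lemma 6 and $L$ solves $G$. Then the sum of the chosen vectors $v$ lies in $X$ and has all hashes zero. It is therefore zero, and $\psi$ is satisfiable by (4).

#### 2.3.1. The game

The challenger names $k$ seeds and a sequence of forms from Lemma 2. He then walks on the dyadic intervals of $[0,N]$ for between one and $3d$ rounds, starting at the root. In a round at $I$, he may repeatedly ask for the next unused form at all positions of $P(I)$. Each request, each answer and each move to a parent or child takes $O(1)$ bits. This phase has its own budget of $O(\log N)$ bits.

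When he stops, let $J=\{p_1<\dots<p_q\}$ be the union of the sets $P(I)$ over his rounds. We have $q\le3d+2$, and there are at most $3^{3d}\le N^5$ possible sets $J$.

The players now play the short game on a chain $G'$ with $k+k^2$ tracks. Write its value at position $i$ as $(s_i,z_i)$, with tracks $s_i^j$ and $z_i^{j,j'}$. For $1\le i\le q$, link $i$ is the conjunction of these requirements:

- **(C1)** $s_i$ agrees with the prover's answers about $p_i$.
- **(C2)** For all $j,j'$, we have $z_i^{j,j'}=z_{i-1}^{j,j'}+g_{y_{j'}}(\iota_{p_i}(s_i^j))$ and $(y_{j'},z_i^{j,j'})\in L$. If $i=1$, also $z_0=0$.
- **(C3)** If $i>1$ and $p_i=p_{i-1}+1$, the link $G_{p_i}(s_{i-1},s_i)$ holds.

We pad $G'$ with links that always hold, up to the least power of two that is at least $3d+2$.

**Lemma 7.** *If $\psi$ is unsatisfiable and $|L|\le K$, the challenger can ensure, within $O(\log N)$ bits, that $L$ does not solve $G'$.*

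*Proof.* He names the seeds of Lemma 6, so $L$ does not solve $G$. A *candidate* is an assignment $\eta$ of values to one of the possible sets $J$ such that

- every link of $G$ with both ends in $J$ holds, and
- $\sum_{p\in J}\iota_p(\eta(p)^j)\in X$ for each track $j$.

Given $J$, each such sum determines its track. So there are at most $M=N^5K^k$ candidates, and $\log M=O(d)$.

A candidate *survives* while it is defined on all positions visited and agrees with all answers. By (C1)–(C3) and Lemma 6, a solution of $G'$ yields a surviving candidate. The challenger therefore stops after the first round that leaves no survivor.

*Strategy.* He gives every candidate weight one and runs the search of §2.1. In a round at $I$, he restricts to $P(I)$ all candidates defined there. These restrictions are legal guesses. He ranks them by decreasing total weight, with ties broken in a fixed order.

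For $\nu=1,\dots,\log M$, he asks the next $C$ forms. As soon as one of the first $2^\nu$ guesses agrees with this round's answers, he accepts the first such guess and sets $\nu_r=\nu$. He multiplies by $2^{-\nu}$ the weight of every candidate that does not extend the accepted guess. If he accepts nothing, no candidate survives.

*Weights.* When $\nu>1$, the accepted guess has rank greater than $2^{\nu-1}$, since otherwise it would have been accepted earlier. Thus it carries at most a $2^{1-\nu}$ fraction of the weight. This bound also holds for $\nu=1$. A round therefore multiplies the total weight by at most $2^{2-\nu_r}$.

For a survivor $\eta$, call a round *wrong* if $\eta$ does not extend its accepted guess. Let $\Lambda$ be the sum of $\nu_r$ over the wrong rounds. The weight of $\eta$ is $2^{-\Lambda}$. After at most $3d$ rounds we thus have

$$\sum_r\nu_r\le\Lambda+6d+\log M. \tag{5}$$

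*Choice of the forms.* Let $Z'=7d+2\log M$, and choose a constant $C$ with $Cd\ge2Z'+\log M+2$. We claim that some member of $\mathcal H(Cd,CZ')$ keeps $\Lambda<d$ for every survivor in every play.

Consider the first round after which some survivor $\eta$ has $\Lambda\ge d$. Before this round, (5) bounds the sum of the $\nu_r$ by $7d+\log M$. The round adds at most $\log M$, so the sum is at most $Z'$.

Record $\eta$, the numbers $\nu_r$ and the ranks of the accepted guesses. There are at most $M\cdot2^{Z'}\cdot2^{Z'}$ such records. Each determines the weights, the guesses and the indices of the forms used in every round. In a wrong round, all $C\nu_r$ forms vanish on a nonzero difference between the guess and $\eta$. This imposes at least $Cd$ conditions. By Lemma 2, the record occurs for at most a $2^{1-Cd}$ fraction of the members. A union bound proves the claim.

With this member, every survivor has fewer than $d$ wrong rounds. But each of the $d$ pairs in Lemma 4 contains a wrong round, so no candidate survives $3d$ rounds. By (5), at most $CZ'=O(\log N)$ forms are used, including those of the last round. $\square$

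*Proof of Theorem 3.* Take the formula of the combined game. Replace the constant true by one new label, and the constant false by a conjunction of $K+1$ further new labels. If $\psi$ is unsatisfiable, Lemmas 7 and 5 show that no set of at most $K$ labels satisfies the formula.

If $\psi$ is satisfiable, choose vectors as in (4) and put $u_p=v_1+\dots+v_p$. The prover answers according to the values $(g_{y_j}(u_p))_{j\le k}$. For each possible $J$, seed $y$ and index $i\le|J|$, define

$$U_{J,y,i}=\sum_{i'\le i}\iota_{p_{i'}}\big(g_y(u_{p_{i'}})\big).$$

Put into $L$ the pairs $(y',g_{y'}(u))$ for all seeds $y'$ and all $u$ among the $u_p$ and $U_{J,y,i}$. These are at most $N^{5+8+8+o(1)}$ labels. Whatever the challenger does, $G'$ is then solved by

$$s_i^j=g_{y_j}(u_{p_i}),\qquad z_i^{j,j'}=g_{y_{j'}}(U_{J,y_j,i}),$$

with zeros at position 0 and in the padding.

Each track of this solution is determined by $J$ and at most two seeds. It does not depend on the other seeds or on the forms. Over all plays, at most $2N^{21}$ different tracks occur. Add the $N^{o(1)}$ words that Lemma 5 requires for each, and the label for true. Then the prover wins, and $|L|\le N^{22}$. $\square$

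### 2.4. From formulas to graphs

*Proof of Theorem 1.* Choose an even $a\ge46/\varepsilon$, repeat clauses until $N$ is a large power of two, and apply Theorem 3. Number the labels by distinct strings of length $r=O(\log N)$, with $r\ge\log K$. Take the map of Lemma 3 for sets of $K$ strings, and let $\mathcal L$ be its codomain. Then $|\mathcal L|=N^{a/2}$. Replace each old label $u$ by the conjunction of $\mathrm{Ext}(u,y)$ over all $y$.

If $\psi$ is satisfiable, $N^{22}(\log N)^{O(1)}$ new labels suffice. This is at most $N^{23}-1\le|\mathcal L|^\varepsilon-1$.

Now let $\psi$ be unsatisfiable, and let $L\subseteq\mathcal L$ have fewer than $(1-\varepsilon)|\mathcal L|$ elements. Then $L$ satisfies the conjunctions of fewer than $K$ old labels. Otherwise $K$ such labels would give an output distribution supported in $L$, contradicting Lemma 3. By Theorem 3, $L$ does not satisfy the formula. This proves part 1.

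For part 2, represent each occurrence of a variable by a path of two edges carrying its label. For cuts, compose graphs in parallel at an AND and in series at an OR. By induction, deleting the edges with labels in $L$ separates the terminals exactly when $L$ satisfies the formula. For paths, exchange the two compositions. Both arguments remain valid when the edges are oriented from $s$ to $t$.

For part 3, start with the directed path instance. Replace each inner vertex $v$ by vertices $v^-$ and $v^+$, joined by an edge with one fixed label $\ell_0\in\mathcal L$. Replace $s$ by $s^+$, $t$ by $t^-$, and each arc $(u,v)$ by an edge $u^+v^-$ with the same label. The original graph is acyclic, so the arcs used by a perfect matching form exactly an $(s,t)$-path. Every such path arises in this way. The optimum therefore increases by zero or one. $\square$

The hardness of approximation extends to complete bipartite graphs: give the missing edges one new label of price $|\mathcal L|$.

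*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon<1$. The gap exceeds $|\mathcal L|^{1-\varepsilon}$. For one fixed choice of $\varepsilon$, the number of edges is polynomial in $|\mathcal L|$, which yields $\delta$.

Suppose that $\alpha\le|\mathcal L|^{1-\varepsilon}$ is attainable. Present unit prices for polynomially many rounds, so that the expected regret is at most one. If $\psi$ is satisfiable, the cheapest structure played has expected cost at most $|\mathcal L|^{1-\varepsilon/2}+1$. By Markov's inequality, its cost is below $|\mathcal L|/2$ with probability at least $1/2$. If $\psi$ is unsatisfiable, this never happens. Hence 3SAT is in RP. $\square$

### 2.5. An algorithm for matchings

Let $E_\ell$ be the edges with label $\ell$, and let $\delta(v)$ be the edges at $v$. We use the relaxation

$$\min\sum_\ell c(\ell)x_\ell\quad\text{s.t.}\quad y(\delta(v))=1,\quad y(\delta(v)\cap E_\ell)\le x_\ell,\quad y\ge0. \tag{6}$$

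Put $\lambda=C_0\sqrt n\log^2n$ for a large absolute constant $C_0$.

---

**Algorithm 2** Sample labels and complete the matching

For each price $c^*$ that occurs:

1. Delete all edges whose label costs more than $c^*$. Solve (6), and skip this price if (6) is infeasible.
2. Buy each label independently with probability $p_\ell=\min(1,\lambda x_\ell)$.
3. Find a perfect matching with the fewest edges whose labels were not bought.

Return the cheapest matching found.

---

**Lemma 8.** *With probability at least $1-1/n$, the matching in step 3 has $O(\sqrt n\log^2n)$ edges whose labels were not bought.*

*Proof.* Put $\theta=\log n/\sqrt n$ and $\phi=1/(4\log n)$. Degrees and cuts are weighted by $y$, and $\mathrm{vol}$ denotes a sum of degrees.

*Decomposition.* We proceed in phases, each starting with all vertices in one part. If a vertex has degree below $\theta$ within its part, remove it for this phase and discard its edges in that part. If a part has a cut $(A,\bar A)$ of weight less than $\phi\min(\mathrm{vol}A,\mathrm{vol}\bar A)$, split the part and pass the cut edges to the next phase. Call the nonempty parts left when neither rule applies *pieces*.

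A phase discards weight at most $n\theta$. Charge each cut to the volume of its side with fewer vertices. A vertex is on that side at most $\log n$ times, so a phase passes on at most half of its weight. After $\lceil\log n\rceil$ phases, discard what remains. The total discarded weight is at most $n\theta\lceil\log n\rceil+1$.

*Sampling.* Fix a piece with degrees $d_v\ge\theta$ and Laplacian $\Delta$. For an edge with label $\ell$, set $\tilde y_e=y_e/p_\ell$ if $\ell$ was bought and $\tilde y_e=0$ otherwise. These weights are unbiased.

By (6), a label with $p_\ell<1$ contributes at most $1/\lambda$ to any sampled degree $\tilde d_v$. Its contribution to the sampled Laplacian $\tilde\Delta$ is therefore at most $\frac{2}{\lambda\theta}\mathrm{diag}(d)$ in the semidefinite order. This contribution vanishes on constant vectors, so Cheeger's inequality bounds it by $\frac{4}{\lambda\theta\phi^2}\Delta$. Contributions with $p_\ell=1$ are deterministic and can be divided into arbitrarily small summands.

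The scalar and matrix Chernoff bounds (Tropp, 2012) now give

$$\Pr\big[|\tilde d_v-d_v|>\tfrac\phi2d_v\big]\le2e^{-\lambda\theta\phi^2/12},\qquad \Pr\big[\tilde\Delta\not\succeq\tfrac12\Delta\big]\le ne^{-\lambda\theta\phi^2/32}.$$

Here $\lambda\theta\phi^2=(C_0/16)\log n$. So with probability at least $1-1/n$, none of these $O(n\log n)$ events occurs in any piece.

*Repair.* In a piece, let $b_v=d_v-\tilde d_v$ on the left side of the bipartition and $b_v=\tilde d_v-d_v$ on the right. These numbers sum to zero. For every vertex set $A$ of the piece,

$$|b(A)|\le\tfrac\phi2\min(\mathrm{vol}A,\mathrm{vol}\bar A)\le\tfrac12y(\delta(A))\le\tilde y(\delta(A)),$$

where cuts are taken within the piece. By the max-flow min-cut theorem, there is a flow $z$ with net outflows $b$ and $|z_e|\le\tilde y_e$, measured from left to right. Then $\tilde y+z$ is nonnegative, uses only bought labels, and has degrees exactly $d_v$.

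Add these vectors over all pieces, and restore $y$ on the discarded edges. The result is a fractional perfect matching with weight $O(\sqrt n\log^2n)$ on labels not bought. The bipartite perfect matching polytope is integral, which proves the lemma. $\square$

*Proof of Theorem 2.* Consider the iteration in which $c^*$ is the highest price in an optimal solution. Both $c^*$ and the value of (6) are at most $\mathrm{OPT}$. The labels bought cost at most $\lambda\,\mathrm{OPT}$ in expectation. By Lemma 8, the expected number of other edges is $O(\sqrt n\log^2n)$, and each adds at most $c^*$.

For directed paths, delete the arcs into $s$ and out of $t$. Then use the vertex splitting of §2.4 with a new label $\ell_0$ of price zero. A perfect matching describes an $(s,t)$-path together with cycles, which we drop.

Repetition makes the approximation guarantee hold with exponentially small failure probability, at a constant loss in the factor. The algorithm can therefore serve as the offline oracle in Algorithm 3 of Jegelka & Bilmes (2011). By their Theorem 3, which rests on Kakade et al. (2009), an $\alpha$-approximation oracle yields $\alpha$-regret $\mathrm{poly}(m)/\sqrt T$. $\square$

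## 3. Discussion and Open Questions

The logarithmic factor for label cost spanning trees has no counterpart for cuts, paths or matchings. For these structures, the best attainable exponent in the number of labels is one, both offline and online.

The best exponents in the size of the graph remain open. For cuts, the exponent of $m$ lies between our small constant $\delta$ and $1/2$. We also leave open whether Theorem 2 extends to non-bipartite graphs, and whether the gap of Theorem 1 holds for formulas of constant depth.

## References

- Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 66(1), 2001.
- Alon, N., Goldreich, O., Håstad, J., and Peralta, R. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3), 1992.
- Charikar, M., Naamad, Y., and Wirth, A. On approximating target set selection. In *APPROX*, 2016.
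- Cheraghchi, M. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.
- Chlamtáč, E., Makarychev, Y., and Vakilian, A. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.
- Cohen, M., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., and Vladu, A. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *STOC*, 2017.
- Coudert, D., Datta, P., Pérennes, S., Rivano, H., and Voge, M.-E. Shared risk resource group: complexity and approximability issues. *Parallel Processing Letters*, 17(2), 2007.
- Dinur, I. and Safra, S. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.
- Dinur, I., Harsha, P., and Kindler, G. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, 2015.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Computing*, 23(5), 1994.
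- Goel, G., Karande, C., Tripathi, P., and Wang, L. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.
- Goldwasser, M. and Motwani, R. Intractability of assembly sequencing: unit disks in the plane. In *WADS*, 1997.
- Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.
- Guruswami, V., Lin, B., Ren, X., and Zheng, X. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
- Hassin, R., Monnot, J., and Segev, D. Approximation algorithms and hardness results for labeled connectivity problems. *J. Combinatorial Optimization*, 14(4), 2007.
- Jegelka, S. and Bilmes, J. Online submodular minimization for combinatorial structures. In *ICML*, 2011.
- Kakade, S., Kalai, A. T., and Ligett, K. Playing games with approximation algorithms. *SIAM J. Computing*, 39(3), 2009.
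- Karchmer, M. and Wigderson, A. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Mathematics*, 3(2), 1990.
- Littlestone, N. and Warmuth, M. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.
- Marx, D. Completely inapproximable monotone and antimonotone parameterized problems. *J. Computer and System Sciences*, 79(1), 2013.
- Monnot, J. The labeled perfect matching in bipartite graphs. *Information Processing Letters*, 96, 2005.
- Shoup, V. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.
- Spielman, D. and Teng, S.-H. Spectral sparsification of graphs. *SIAM J. Computing*, 40(4), 2011.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
- Umans, C. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.
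- Zhang, P., Cai, J.-Y., Tang, L., and Zhao, W. Approximation and hardness results for label cut and related problems. *J. Combinatorial Optimization*, 21(2), 2011.
- Zhang, P. and Tang, L. Minimum label $s$-$t$ cut has large integrality gaps. arXiv:1908.11491, 2019.

---

# Supplementary material

## 1. Proof of Lemma 1

Let $q=h^4$ and identify the seeds with $\mathbb F_q$. Choose an irreducible polynomial $p$ of degree $r$ over $\mathbb F_q$, which can be done deterministically in time $\mathrm{poly}(h)$ (Shoup, 1990). Read $u$ as the coefficient vector of a polynomial of degree less than $r$, and set

$$g_y(u)=\big((u^{h^i}\bmod p)(y)\big)_{0\le i<\mu}.$$

This map is $\mathbb F_2$-linear because $h$ is a power of two, as observed by Cheraghchi (2010). Its first coordinate is $u(y)$, which proves the first property.

Guruswami et al. (2009, Theorem 3.3) prove that every set $X$ of at most $h^\mu$ such polynomials generates at least

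$$\big(q-(r-1)(h-1)\mu\big)|X|\ \ge\ (q-h^3)|X|$$

distinct pairs $(y,g_y(u))$. If $X$ consisted of $|Q|+1$ popular vectors, it would generate at most $|Q|+(q-h^3-1)|X|<(q-h^3)|X|$ pairs, a contradiction. $\square$

## 2. Proof of Lemma 2

Alon et al. (1992) construct a distribution on $BW$ bits, sampled with $O(b+\log(BW))$ random bits, under which every nonempty parity has bias at most $2^{-b}$. Read a sample as the coefficients of forms $\rho_1,\dots,\rho_B$. For distinct indices $i_1,\dots,i_b$ and nonzero vectors $v_1,\dots,v_b$,

$$\Pr\big[\rho_{i_j}(v_j)=0\text{ for all }j\big]=2^{-b}\sum_{A\subseteq\{1,\dots,b\}}\mathbb E\,(-1)^{\sum_{j\in A}\rho_{i_j}(v_j)}.$$

The empty set contributes $2^{-b}$. Every other term is a nonempty parity, so these terms together contribute at most $2^{-b}$. $\square$
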